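# A 4/3 Law for Agile Quadrotors: Order-Optimal Position Tubes under Bounded Unmatched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest ultimate position tube that a causal controller can guarantee for a quadrotor on SE(3) in hover or constant-velocity flight. The uncertainty is bounded and nonparametric, and its unmatched part is Lipschitz in time and in the entire state. The state is measured exactly, the motors have no lag, and the thrust is nonnegative with a fixed limit above the largest load. The limits $\alpha$ on commanded angular acceleration and $W\le\sqrt\alpha$ on angular rate are large. Below an explicit threshold on the size and attitude sensitivity of the force, the optimal radius has order $\alpha^{-4/3}+W^{-4}$ for every positive sensitivity to angular velocity, although the plant can then be non-minimum phase. The order is $\alpha^{-3}$ if that sensitivity is zero, and it is $W^{-2}$ above the threshold. The upper bounds extend to maneuvering references. The 4/3 law is attained by rocking the vehicle, steering through the dwell times of the rocking motion, and modulating the thrust in phase with it.

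## I. INTRODUCTION

A motion planner needs to know how far a quadrotor can stray from its reference. Uncertain moments and forces along the thrust axis are *matched*, and the rotors can oppose them directly. A force in the rotor plane is *unmatched*, and the vehicle must rotate to oppose it.

The $\mathcal L_1$Quad architecture of Wu et al. [1] uses $\mathcal L_1$ adaptive control [2] to certify a tube under nonparametric uncertainties that depend on time and on the full state. Faster adaptation and a wider filter shrink the matched contribution to that tube. The unmatched contribution remains, and it must satisfy a smallness condition. Its compensation is left open in [1].

Tilting against a lateral force is the basis of robust geometric control [3], prescribed-performance control [4], and recent analyses of cascaded controllers [5], [6]. These works do not determine the best accuracy available under actuation limits.

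State dependence makes that question difficult, because rotating the vehicle changes the force to be cancelled. Attitude-dependent forces are studied in [7], and Pucci [8] shows that they can make the equilibrium attitude jump. A force that depends on angular velocity can create unstable zero dynamics, much as moment-to-force coupling does in [9]. Unstable zero dynamics ordinarily impose an error that no amount of control effort removes [10]. The uncertainty model of [1] allows both effects.

In this paper we ask how small a tube *any* controller can guarantee, in the spirit of the work of Xie and Guo on the capability of feedback [11]. Let $\Delta$ and $\Delta_f$ bound the unmatched and axial forces per unit mass, uniformly over the state space. Let $L_R$ and $L_\Omega$ be the Lipschitz constants of the unmatched force in attitude and angular velocity, and put

$$\Lambda=\sqrt{\Delta^2+\max\{L_R,\Delta_f\}^2}.$$

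For hover or constant-velocity flight, under the assumptions of Sections II and III and for large $W\le\sqrt\alpha$, the answer is as follows.

| Uncertainty class | Order of the smallest ultimate position tube |
|---|---|
| $\Lambda<g$, $L_\Omega>0$ | $\alpha^{-4/3}+W^{-4}$ |
| $\Lambda<g$, $L_\Omega=0$ | $\alpha^{-3}$ |
| $\Lambda>g$ | $W^{-2}$ |

The first row is the main result, and it has two sides. i) For control design, bounded rate-dependent forces impose no actuator-independent floor on the position error. The constant in our guarantee does not depend on $L_\Omega$. ii) For performance limits, any positive $L_\Omega$ lowers the exponent of $\alpha$ from 3 to 4/3 for every causal controller, including one that is told the present uncertainty function. The other two rows complete the classification and show that the hypotheses of the first are sharp.

The design draws on known ideas: smoothing by dither [12], relocating zeros by periodic control [13], creating force directions by oscillatory inputs [14], and correcting attitude incrementally from measured acceleration [15]. To our knowledge, the 4/3 law and the classification are new.

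Section II gives the dynamics and Section III the uncertainty class. Section IV presents the controllers, and Section V states the upper and lower bounds. Section VI derives a scaling law in vehicle size, and Section VII concludes. The longer proofs are in the appendices.

*Notation.* The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $E=[e_1\ e_2]$. We write $y^\wedge$ for the matrix of $z\mapsto y\times z$. The bi-invariant distance $\operatorname{dist}(R,R')$ is the rotation angle of $R^\top R'$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $g,J,\bar f$ and the bounds in Assumptions 1 and 2, excluding $L_\Omega$. A design constant is absorbed into them only after it has been fixed in terms of these data.

## II. QUADROTOR DYNAMICS AND ACTUATION LIMITS

We use the model of [1], with forces divided by the mass and moments multiplied by the inverse of the inertia matrix $J$. The state $x=(p,v,R,\Omega)$ obeys

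$$
\begin{aligned}
\dot p&=v, & \dot v&=ge_3-(f+\sigma_f)Re_3+RE\sigma_{um},\\
\dot R&=R\Omega^\wedge, & \dot\Omega&=M+\sigma_M-J^{-1}(\Omega\times J\Omega).
\end{aligned}\tag{1}
$$

The inputs are the thrust $f$ and the normalized moment $M$. They must be chosen so that

$$0\le f\le\bar f,\qquad \|M\|\le\alpha,\qquad\|\Omega\|\le W.\tag{2}$$

The thrust limit $\bar f$ is fixed. We take $W\le\sqrt\alpha$, so the gyroscopic term is at most of the order of the available moment.

For a reference $p_d(t)$, let $e_p=p-p_d$ and $e_v=\dot e_p$. The apparent gravity is $a=ge_3-\ddot p_d$. Put $\underline g=\inf_t\|a(t)\|$ and $\bar g=\sup_t\|a(t)\|$.

## III. UNCERTAINTY CHARACTERIZATION

The uncertainty $\sigma(t,x)$ has matched parts $\sigma_f\in\mathbb R$ and $\sigma_M\in\mathbb R^3$, and an unmatched part $\sigma_{um}\in\mathbb R^2$.

**Assumption 1.** The function $\sigma$ is continuous, and locally Lipschitz in $x$. Everywhere, $|\sigma_f|\le\Delta_f$, $\|\sigma_M\|\le\Delta_M$, $\|\sigma_{um}\|\le\Delta$, and

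$$
\begin{aligned}
\|\sigma_{um}(t,x)-\sigma_{um}(t',x')\|\le{}& L\big(|t-t'|+\|p-p'\|+\|v-v'\|\big)\\
&+L_R\operatorname{dist}(R,R')+L_\Omega\|\Omega-\Omega'\|.
\end{aligned}
$$

Here $\Delta,L,L_R>0$ and $\Delta_f,\Delta_M,L_\Omega\ge0$. We denote this class by $\Sigma$.

**Remark 1.** Bounds of this kind are imposed in [1] only on a tube. Here they hold at all angular rates, so $\Delta$ does not grow with $W$. The upper bounds rely on this.

**Assumption 2.** The velocity $\dot p_d$ is bounded, and $a$ is bounded and Lipschitz with constant $L_a$. The thrust limit satisfies $\bar f>\bar g+\sqrt{\Delta^2+\Delta_f^2}$. Initially, $e_p=e_v=\Omega=0$ and $a=\|a\|Re_3$.

The initial value of $\sigma$ is arbitrary, so the vehicle need not start in force balance.

A controller is *admissible* if it assigns to each $\sigma\in\Sigma$ measurable inputs and a solution of (1)–(2) on $[0,\infty)$, and if it is causal. Causality means that two uncertainties that agree, as functions, up to time $t$ produce the same state up to time $t$. Every well-posed deterministic feedback law that respects (2) is admissible, whatever its memory or structure.

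Fix any $t_*\ge2$. The smallest ultimate tube radius is

$$\rho^*(\alpha,W)=\inf_{\text{admissible controllers}}\ \sup_{\sigma\in\Sigma}\ \sup_{t\ge t_*}\|e_p(t)\|.$$

None of our constants depends on $t_*$.

## IV. CONTROL ARCHITECTURE

There are three modes, one for each row of the table. Modes A and B differ mainly in how position feedback reaches the vehicle. All modes use only the reference and the recorded states and inputs. Each works in periods $[t_k,t_{k+1})$, where $t_k=kT$. We write $p_k,v_k,R_k$ for values at $t_k$.

### A. Matched uncertainties

We use a version of the piecewise-constant adaptation law [1], [2] on a finer grid of step $T_s$. On each grid interval, $(f_{ad},M_{ad})$ is minus the average of $(\sigma_f,\sigma_M)$ over the preceding interval. It is zero on the first interval. The averages can be computed from (1). For $\sigma_f=(ge_3-\dot v)\cdot Re_3-f$, integration by parts eliminates $\dot v$.

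Then $|f_{ad}|\le\Delta_f$ and $\|M_{ad}\|\le\Delta_M$. The integrals

$$\chi_f(t)=\int_0^t(f_{ad}+\sigma_f)\,dt',\qquad\chi_M(t)=\int_0^t(M_{ad}+\sigma_M)\,dt'$$

telescope, and are bounded by $T_s\Delta_f$ and $T_s\Delta_M$. Choose $T_s$ so that both bounds are at most $\delta=T^2/(1+L_\Omega)$.

Given a thrust command $f_c$ and a Lipschitz rate command $\Omega_c$ with $\Omega_c(0)=0$, apply

$$f=f_c+f_{ad},\qquad M=J^{-1}(\Omega\times J\Omega)+\dot\Omega_c+M_{ad}.\tag{3}$$

Since $\Omega-\Omega_c=\chi_M$, we obtain

$$\|\Omega-\Omega_c\|\le\delta,\qquad f+\sigma_f=f_c+\dot\chi_f,\qquad|\chi_f|\le\delta.\tag{4}$$

### B. Rocking and trim

For $|\upsilon|\le1$, let $\kappa(s;\upsilon)$ vanish outside $[0,6]$ and interpolate linearly between the points

$$(0,0),\quad(1,1),\quad(2+\upsilon/2,\,1),\quad(4+\upsilon/2,\,-1),\quad(5,-1),\quad(6,0).$$

Its integral is $\upsilon$. Changing $\upsilon$ alters the time spent on the two plateaus and leaves their heights unchanged.

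Choose a rate amplitude $A$ and put $h=AT/12$. In period $k$, use the phase $s=12(t-t_k)/T\in[0,12]$. For $u\in[-1,1]^2$ define

$$
\begin{gathered}
q_1(s;u)=\int_0^s\kappa(s';u_1)\,ds',\qquad q_2(s;u)=\int_0^s\kappa(s'-6;u_2)\,ds',\\
Q(s;u)=\exp(hq_1e_2^\wedge)\exp(-hq_2e_1^\wedge),\\
\omega(s;u)=A\big(\kappa(s;u_1)e_2-\kappa(s-6;u_2)e_1\big).
\end{gathered}
$$

The two rotations occur in turn. Hence $dQ/dt=Q\omega^\wedge$, $\|\omega\|\le A$ and $\|d\omega/dt\|\le12A/T$. We write $\langle\cdot\rangle$ for the average over $s\in[0,12]$, adding a subscript when the period must be specified.

In period $k$ the commands are

$$\Omega_c=\omega(s;u_k),\qquad f_c=f_k+w_k(s),\qquad f_k=a_k\cdot R_ke_3.\tag{5}$$

The vector $a_k$ and the modulation $w_k$ are specified below. The mean lateral force imbalance is estimated by $\hat\xi_0=0$ and

$$\hat\xi_{k+1}=E^\top\Big[R_k^\top\Big(\frac{v_{k+1}-v_k}{T}-ge_3+a_k\Big)+\langle w_kQ(\cdot\,;u_k)e_3\rangle\Big].\tag{6}$$

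The trim law is

$$u_k=\gamma_k\hat\xi_k,\qquad\gamma_k=\min\{\varepsilon/\lambda,\ 1/\|\hat\xi_k\|\}.\tag{7}$$

Here $\varepsilon$ is a small constant, $\lambda=1$ in Mode A, and $\lambda=h$ in Mode B. Mode B is used only when $L_\Omega=0$.

### C. Position feedback

During start-up, meaning $k<k_0=\lceil1/T\rceil$, set $a_k=a(t_k)$ and $w_k=0$.

The error accumulated during start-up is removed along a planned curve. Take the affine function that agrees with $e_p$ at $t_{k_0-1}$ and $t_{k_0}$. Multiply it by a fixed smooth cutoff equal to 1 for $t\le3/2$ and to 0 for $t\ge2$, and call the product $e_r$. Put

$$\tilde e=e_p-e_r,\qquad\tilde a=a-\ddot e_r,\qquad y_k=\tilde e(t_k)/T^2,\qquad y_k'=\dot{\tilde e}(t_k)/T.$$

Thus $\ddot{\tilde e}=\dot v-ge_3+\tilde a$, $y_{k_0-1}=y_{k_0}=0$, and $\tilde e=e_p$ for $t\ge2$.

**Mode A (feedback through thrust).** For a large constant $K$, take

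$$A=\tfrac12\min\{W,\alpha^{1/3}\},\qquad T=12K/A^2,\qquad h=K/A.$$

For $k\ge k_0$, set $a_k=\tilde a(t_k)$ and

$$F_k=-\tfrac34F_{k-1}+\tfrac12(5y_k-3y_{k-1}),\qquad F_{k_0-1}=0.\tag{8}$$

Let $D=\operatorname{diag}(1/h,1/h,1)$. The force $F_k$ is produced by the modulation

$$
w_k(s)=\Gamma(s)^\top\langle\Gamma\Gamma^\top\rangle^{-1}\begin{bmatrix}DR_k^\top F_k\\6DR_k^\top F_k\end{bmatrix},
\qquad
\Gamma(s)=\begin{bmatrix}DQ(s;u_k)e_3\\ sDQ(s;u_k)e_3\end{bmatrix}.\tag{9}
$$

**Mode B (feedback through attitude).** Let $A$ be a large constant, $T=24A/\alpha$, and $\eta$ a small constant. For $k\ge k_0$, set

$$w_k=0,\qquad a_k=\tilde a(t_k)+F_k,\qquad F_k=\eta^2y_k+2\eta y_k'.$$

### D. Large uncertainties

**Mode C** uses neither rocking nor start-up, and has $e_r=0$. For a small constant $\eta$ and a large constant $K$, take $T=K/(\eta W)$ and $F_k=y_k'+\eta y_k$.

During the first fraction $\eta$ of period $k$, command a rotation that takes $R_ke_3$ to $F_k/\|F_k\|$. Use a fixed axis, an angle of at most $\pi$, and a triangular rate profile. Omit the rotation if $F_k=0$. For the rest of the period, command $\Omega_c=0$. Use the moment in (3), and replace the thrust there by $f=\max\{\eta,\|F_k\|\}$.

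## V. PERFORMANCE ANALYSIS

For Modes A and B, suppose $\Lambda<\underline g$. Fix $\mu\in(0,\min\{1,\underline g\})$ so small that

$$\sqrt{(\underline g-\mu)^2-(\Delta+2\mu)^2}\ge\max\{L_R,\Delta_f\}+3\mu,\qquad\bar g+\Delta_f+3\mu\le\bar f.\tag{10}$$

The following conditions, with $a_{-1}=a_0$, will be verified by induction:

$$
\begin{gathered}
\|a_k-a(t_k)\|\le\mu,\qquad\|a_k-a_{k-1}\|\le(L_a+2)T,\\
\sup_s|w_k(s)|\le\mu,\qquad\|e_v(t_k)\|\le1.
\end{gathered}\tag{H$_k$}
$$

Freezing $(t,p,v)$ at the start of a period and omitting $w_k$ gives the force imbalance

$$N_k(s;u)=R_k^\top a_k+Q(s;u)\Big[E\sigma_{um}\big(t_k,p_k,v_k,R_kQ(s;u),\omega(s;u)\big)-f_ke_3\Big].$$

Let $\xi_k=E^\top\langle N_k(\cdot\,;0)\rangle$ and $\pi_k=E^\top R_k^\top a_k$.

**Proposition 1.** Let $A\ge12$ and $h\le1$, and assume (H$_k$). If $\varphi:[0,12]\to[-1,1]$ is 1-Lipschitz and $u\in[-1,1]^2$, then

$$\langle\varphi\,(\dot v-ge_3+a_k)\rangle_k=R_k\big\langle\varphi\,\big(N_k(\cdot\,;u_k)-w_kQ(\cdot\,;u_k)e_3\big)\big\rangle+O(T),\tag{11}$$

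$$\langle\varphi N_k(\cdot\,;u)\rangle=\langle\varphi N_k(\cdot\,;0)\rangle+O(\lambda\|u\|),\tag{12}$$

$$|e_3\cdot N_k(s;u)|\le Ch,\qquad\|E^\top N_k(s;u)-\pi_k\|\le\Delta+Ch.\tag{13}$$

If (H$_{k+1}$) also holds, then

$$N_{k+1}(s;0)=N_k(s;0)+O(h\|u_k\|+T).\tag{14}$$

Estimate (12) is the reason for steering through dwell times: its constant does not involve $L_\Omega$. The next result shows that the rocking vehicle is fully actuated for small forces.

**Proposition 2.** For sufficiently small $h$, the modulation (9) is well defined. For every affine function $\varphi$,

$$R_k\langle\varphi w_kQ(\cdot\,;u_k)e_3\rangle=\langle\varphi\rangle F_k,\qquad\sup_s|w_k|\le C\big(\|E^\top R_k^\top F_k\|/h+\|F_k\|\big).$$

**Proposition 3.** There are constants $\varepsilon,h_0,A_0>0$ with the following property. If $h\le h_0$, $A\ge A_0$, and (H$_0$), …, (H$_k$) hold, then

$$f_k\ge\max\{L_R,\Delta_f\}+3\mu,\qquad\|\xi_k\|+\lambda\|u_k\|\le C\big(e^{-cAt_k}+1/A\big).$$

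In Mode B, moreover, $\|\xi_k\|\le CT$ if $t_k\ge1/2$. The constants do not depend on $A$ or $h$.

These estimates lead to the performance guarantees.

**Theorem 1 (upper bounds).** Under Assumptions 1 and 2, there are design constants and a constant $W_0$ such that the following hold for $W_0\le W\le\sqrt\alpha$ and all $\sigma\in\Sigma$.

(a) If $\Lambda<\underline g$, Mode A gives $\|e_p(t)\|\le C(\alpha^{-1/3}+W^{-1})$ for $t\ge0$, and

$$\|e_p(t)\|\le C(\alpha^{-4/3}+W^{-4})\qquad\text{for }t\ge2.$$

(b) If $\Lambda<\underline g$ and $L_\Omega=0$, Mode B gives $\|e_p(t)\|\le C\alpha^{-3}$ for $t\ge2$.

(c) For every $\Lambda$, Mode C gives $\|e_p(t)\|\le CW^{-2}$ for $t\ge0$.

In each case the controller is admissible and keeps $f\in[c,\bar f-c]$.

**Theorem 2 (lower bounds).** Let Assumptions 1 and 2 hold with $\ddot p_d=0$. There is a $W_0$, which may also depend on $L_\Omega$, such that the following hold for $W_0\le W\le\sqrt\alpha$.

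(a) If $L_\Omega>0$, then $\rho^*\ge c(\alpha^{-4/3}+W^{-4})$.

(b) In all cases, $\rho^*\ge c\alpha^{-3}$.

(c) If $\Lambda>g$, then $\rho^*\ge cW^{-2}$.

Since $\underline g=g$ when $\ddot p_d=0$, Theorems 1 and 2 together prove the main theorem.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\ddot p_d=0$. For all sufficiently large $W$ and all $\alpha\ge W^2$,

$$
\rho^*(\alpha,W)\asymp
\begin{cases}
\alpha^{-4/3}+W^{-4},&\Lambda<g,\ L_\Omega>0,\\
\alpha^{-3},&\Lambda<g,\ L_\Omega=0,\\
W^{-2},&\Lambda>g.
\end{cases}
$$

**Remark 2.** The exponent 4/3 comes from the following balance. Rocking at rate $A$ lets the trim law reduce the lateral imbalance to order $1/A$. Thrust modulation can cancel a lateral force of order $AT$, so we need $A^2T\gtrsim1$. The actuation limits require $A\lesssim\min\{W,\alpha T\}$. The shortest possible period is therefore $T\asymp\alpha^{-2/3}+W^{-2}$, and the position ripple is $O(T^2)$. Theorem 2(a) shows that no other mechanism improves this order.

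**Remark 3.** The proof of the bound $cW^{-4}$ does not use the moment limit. Thus, when $L_\Omega>0$, a controller that guarantees a small radius $\rho$ must allow angular rates of order at least $\rho^{-1/4}$, even with unlimited torque. Raising an adaptation gain cannot send the tube to zero while the angular rates stay uniformly bounded.

## VI. SCALING WITH VEHICLE SIZE

At a fixed thrust-to-weight ratio, the available angular acceleration is inversely proportional to the arm length $r$ [16]. Large $\alpha$ therefore corresponds to a small vehicle, and the results can be stated for individual rotor limits.

Consider geometrically similar quadrotors whose normalized rotor thrusts satisfy $\mathbf f\in[0,\bar f/4]^4$ and $(f,rM)=\mathcal G\mathbf f$. Here $\mathcal G$ is a fixed invertible mixing matrix, $f$ is the sum of the rotor thrusts, and equal thrusts produce no moment. Let the rate limit be $r^{-1/2}$.

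**Corollary 1.** Keep the normalized data of Assumptions 1 and 2 fixed, with $\ddot p_d=0$. As $r\to0$, the smallest ultimate tube radius has order $r^{4/3}$, $r^3$ and $r$, respectively, in the three cases of Theorem 3.

*Proof.* The gyroscopic term in (1) is unchanged when $J$ is scaled. The rotor limits imply (2) with $\alpha=C/r$ and $C\ge1$, so Theorem 2 gives the lower bounds.

Conversely, $\mathbf f=(f/4)(1,1,1,1)^\top+O(r\|M\|)$. The rotor limits therefore allow every input with $f\in[c,\bar f-c]$ and $\|M\|\le c'/r$, for a small $c'\in(0,1]$. Apply Theorem 1 with $\alpha=c'/r$ and $W=\sqrt\alpha$. ∎

In this family, the required clearance becomes negligible relative to the vehicle when $\Lambda<g$. It remains comparable to the vehicle when $\Lambda>g$.

## VII. CONCLUSION

For bounded uncertainties with a Lipschitz unmatched part, we found the optimal order of a quadrotor's position tube in hover and constant-velocity flight, for large $W\le\sqrt\alpha$ and $\Lambda\ne g$. Below the threshold, dependence on angular velocity changes the exponent of $\alpha$ from 3 to 4/3, and the tube still shrinks to zero as the vehicle becomes more agile.

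The results have several limitations. They are asymptotic, the constants are not optimized, and no flight tests are reported. As in the analysis of [1], measurements are exact and motor dynamics are neglected. Both matter for a controller that oscillates quickly. The tube concerns position, and heading is not regulated. The lower bounds are proved only for unaccelerated references. At $\Lambda=g$ our bounds do not match, and the range $W\gg\sqrt\alpha$ is not treated.

## REFERENCES

[1] Z. Wu, S. Cheng, P. Zhao, A. Gahlawat, K. A. Ackerman, A. Lakshmanan, C. Yang, J. Yu, and N. Hovakimyan, "$\mathcal L_1$Quad: $\mathcal L_1$ adaptive augmentation of geometric control for agile quadrotors with performance guarantees," *IEEE Trans. Control Syst. Technol.*, 2025. arXiv:2302.07208.

[2] N. Hovakimyan and C. Cao, *$\mathcal L_1$ Adaptive Control Theory*. SIAM, 2010.

[3] T. Lee, M. Leok, and N. H. McClamroch, "Nonlinear robust tracking control of a quadrotor UAV on SE(3)," arXiv:1109.4457.

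[4] D. Lapandić, C. K. Verginis, D. V. Dimarogonas, and B. Wahlberg, "Robust trajectory tracking for underactuated quadrotors with prescribed performance," arXiv:2206.06275.

[5] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[6] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962.

[7] D. Pucci, T. Hamel, P. Morin, and C. Samson, "Nonlinear feedback control of axisymmetric aerial vehicles," arXiv:1403.5290.

[8] D. Pucci, "Analysis and control of aircraft longitudinal dynamics with large flight envelopes," arXiv:1608.02505.

[9] J. Hauser, S. Sastry, and G. Meyer, "Nonlinear control design for slightly non-minimum phase systems: Application to V/STOL aircraft," *Automatica*, vol. 28, 1992.

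[10] M. M. Seron, J. H. Braslavsky, P. V. Kokotović, and D. Q. Mayne, "Feedback limitations in nonlinear systems: From Bode integrals to cheap control," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[11] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[12] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[13] S. Lee, S. M. Meerkov, and T. Runolfsson, "Vibrational feedback control: Zeros placement capabilities," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[14] S. Martínez, J. Cortés, and F. Bullo, "Motion planning and control problems for underactuated robots," arXiv:math/0209213.

[15] E. J. J. Smeur, G. C. H. E. de Croon, and Q. Chu, "Cascaded incremental nonlinear dynamic inversion control for MAV disturbance rejection," arXiv:1701.07254.

[16] V. Kumar and N. Michael, "Opportunities and challenges with autonomous micro aerial vehicles," *Int. J. Robot. Res.*, vol. 31, 2012.

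## APPENDIX A: PROOF OF PROPOSITION 1

Note that $T\le h\le1$. By (4) and bi-invariance, throughout period $k$,

$$\operatorname{dist}\big(R(t),R_kQ(s;u_k)\big)\le\delta T.\tag{15}$$

Under (H$_k$), the quantities $f$, $\dot v$ and $v$ are $O(1)$ in this period. Replacing the arguments of $\sigma_{um}$ by those in $N_k(s;u_k)$ therefore costs $O(T+L_\Omega\delta)=O(T)$. Replacing the other occurrences of $R(t)$ by $R_kQ(s;u_k)$ costs $O(\delta T)$. The remaining term is $\dot\chi_fRe_3$, and integration by parts gives

$$\frac1T\int_{t_k}^{t_{k+1}}\varphi\dot\chi_fRe_3\,dt=O\Big(\frac\delta T\big(1+(A+\delta)T\big)\Big)=O(T).$$

This proves (11).

For (12), first replace $Q(s;u)$ by $Q(s;0)$ in $N_k(s;u)$. This costs $O(h\|u\|)$, which finishes the proof when $L_\Omega=0$. In general it remains to compare the integrals of $G(s,\omega(s;u))$ and $G(s,\omega(s;0))$, where

$$G(s,\Omega)=\varphi(s)Q(s;0)E\sigma_{um}\big(t_k,p_k,v_k,R_kQ(s;0),\Omega\big).$$

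This function is bounded and Lipschitz in $s$, uniformly in $\Omega$. Split half-period $i$ into its three ramps and two plateaus.

- The outer ramps are the same for $u$ and for $0$.
- Each plateau changes in length by $|u_i|/2$, which contributes $O(|u_i|)$.
- The middle ramp is shifted by $u_i/2$. After a change of variable, the second arguments of $G$ coincide and the first differ by $|u_i|/2$. This also contributes $O(|u_i|)$.

Hence (12) holds.

Estimate (13) follows from $Q=I+O(h)$ and $f_k=e_3\cdot R_k^\top a_k$. For (14), the angular-velocity arguments in the two terms are identical. The quantities $t_k,p_k,v_k,a_k$ change by $O(T)$, and $R_k$ changes by $O(h\|u_k\|+T)$ by (15). ∎

## APPENDIX B: PROOF OF PROPOSITION 2

We have $DQe_3=(q_1,q_2,1)^\top+O(h)$, uniformly in $s$ and $u$.

The six functions $1,s,q_1,sq_1,q_2,sq_2$ are linearly independent for every $u\in[-1,1]^2$. Indeed, on $[0,1]$ we have $q_1=s^2/2$ and $q_2=0$, so the first four coefficients of a vanishing combination are zero. On $[6,7]$ we have $q_2=(s-6)^2/2$, so the last two are zero as well.

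By compactness in $u$, the Gram matrix $\langle\Gamma\Gamma^\top\rangle$ has a uniformly bounded inverse for small $h$. This gives the bound on $w_k$. Multiplying (9) by $\Gamma$ and averaging gives the identity for $\varphi=1$ and $\varphi=s$, since $\langle s\rangle=6$. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

All indices below lie in the range where (H) is assumed. We choose $\varepsilon$ first and then $h_0$ and $A_0$. In Steps 1–3, the constants do not depend on $\varepsilon$.

By (6) and (11),

$$\hat\xi_{k+1}=E^\top\langle N_k(\cdot\,;u_k)\rangle+O(T).\tag{16}$$

Thus $\|\hat\xi_k\|\le C$. For small $\varepsilon$, (7) gives $\gamma_k\ge\varepsilon$, $h\gamma_k\le\varepsilon$ and $\|u_k\|\le1$. Also,

$$Q(12;u)=I+h(u_1e_2-u_2e_1)^\wedge+O(h^2\|u\|^2).$$

Together with (15), this yields

$$
\begin{gathered}
\pi_{k+1}=\pi_k-hf_ku_k+O(h^2\|u_k\|+T),\\
\operatorname{dist}(R_{k+1},R_k)\le(1+Ch)h\|u_k\|+T.
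\end{gathered}\tag{17}
$$

**Step 1: the attitude stays in a cap.** We prove by induction that $\|\pi_k\|\le\Delta+2\mu$ and $f_k>0$. Since $f_k^2=\|a_k\|^2-\|\pi_k\|^2$, these facts and (10) give the stated lower bound on $f_k$.

They hold at $k=0$, where $\pi_0=0$. One period changes $\pi_k$ and $f_k$ by $O(h)$. For small $h_0$, positivity of $f_k$ is therefore preserved, and only the case $\|\pi_k\|>\Delta+\mu$ needs attention.

In that case $k\ge1$, and (13) and (16) give $\|\hat\xi_k-\pi_k\|\le\Delta+Ch$. Hence $\pi_k\cdot\hat\xi_k\ge\mu\|\pi_k\|/2$. By (17) and $T=12h/A$,

$$\|\pi_{k+1}\|^2\le\|\pi_k\|^2-c\varepsilon h+C(h^2+h/A)\le\|\pi_k\|^2$$

for small $h_0$ and large $A_0$.

**Step 2: the estimate is accurate.** For $k\ge1$, put $z_k=\lambda\|u_{k-1}\|$. By (12), (14), (16) and $h\le\lambda$,

$$\|\hat\xi_k-\xi_k\|+\|\xi_k-\xi_{k-1}\|\le C(z_k+T).$$

We claim that $z_k\le2\varepsilon\|\xi_k\|+T$. This holds for $k=1$, because $u_0=0$. If it holds at $k$, then for small $\varepsilon$,

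$$z_{k+1}\le\varepsilon\|\hat\xi_k\|\le\tfrac54\varepsilon\|\xi_k\|+C\varepsilon T\le\tfrac54\varepsilon\|\xi_{k+1}\|+C'\varepsilon(z_{k+1}+T).$$

Taking $C'\varepsilon\le1/4$ proves the claim at $k+1$. Consequently,

$$\|\hat\xi_k-\xi_k\|\le C(\varepsilon\|\xi_k\|+T),\qquad k\ge1.\tag{18}$$

**Step 3: the imbalance contracts.** The vector $\xi_k-\pi_k$ is the average of $E^\top QE\sigma_{um}-f_kE^\top Qe_3$ at $u=0$. We have

$$\|E^\top QE\|\le1,\qquad\|E^\top Qe_3\|\le Ch,\qquad|f_{k+1}-f_k|\le C(h\|u_k\|+T),$$

and $\operatorname{dist}(R_{k+1}Q,R_kQ)=\operatorname{dist}(R_{k+1},R_k)$. So $\xi_k-\pi_k$ changes by at most $(L_R+Ch)h\|u_k\|+CT$ in one period. With (17) and small $h_0$,

$$\|\xi_{k+1}-\xi_k+hf_ku_k\|\le(L_R+\mu)h\|u_k\|+CT.$$

Insert $u_k=\gamma_k\xi_k+\gamma_k(\hat\xi_k-\xi_k)$, and use (18), $hf_k\gamma_k\le1$ and $f_k\ge L_R+3\mu$. For small $\varepsilon$ and $k\ge1$,

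$$\|\xi_{k+1}\|\le(1-\mu h\gamma_k)\|\xi_k\|+C_1T.\tag{19}$$

**Step 4: convergence.** Now fix $\varepsilon$. Since $\gamma_k\ge\varepsilon$ and $\xi_0,\xi_1=O(1)$, iteration of (19) gives

$$\|\xi_k\|\le C(e^{-cAt_k}+1/A).$$

The same bound holds for $\lambda\|u_k\|\le\varepsilon\|\hat\xi_k\|$, by (18).

In Mode B, suppose $\|\xi_k\|\ge C_2T$ for a large constant $C_2$. Then (18) gives $\|\hat\xi_k\|\le3\|\xi_k\|$, and so

$$h\gamma_k\|\xi_k\|\ge\min\{\varepsilon C_2,\ A/36\}\,T.$$

For large $C_2$ and $A_0$, (19) shows that $\|\xi_k\|$ then decreases by at least $T$ in one period.

For large $A_0$, we have $\|\xi_k\|\le1/8$ at the first sample after time $1/4$. Taking $h_0\le1/16$, it follows that $\|\xi_k\|$ falls below $C_2T$ by time $1/2$. By (19) and the decrease just proved, it never again exceeds $(C_1+C_2)T$. ∎

## APPENDIX D: PROOF OF THEOREM 1

**Start-up in Modes A and B.** For $k<k_0$, the first three conditions in (H$_k$) are immediate. As long as the fourth holds, (11)–(13) and Proposition 3 give

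$$\|e_v(t_{k+1})-e_v(t_k)\|\le CT(e^{-cAt_k}+1/A+h).$$

Summing, and using $\|\dot e_v\|\le C$ between samples, gives $\|e_v\|+\|e_p\|\le C(1/A+h)$ up to time $t_{k+1}$. When $1/A+h$ is small, this closes the induction up to $t_{k_0}$.

It follows that $e_r$ and its first three derivatives are $O(1/A+h)$ on $[0,\infty)$. We may therefore assume that $\|\tilde a-a\|\le\mu/2$, that $\|\dot e_r\|\le1/2$, and that $\tilde a$ is $(L_a+1)$-Lipschitz.

**Part (a).** Since $F_{k_0}=0$, condition (H$_{k_0}$) holds. Assume (H) through an index $k\ge k_0$. Taylor's formula gives

$$y_{k+1}-2y_k+y_{k-1}=\big\langle(1-\tfrac s{12})\ddot{\tilde e}\big\rangle_k+\big\langle\tfrac s{12}\ddot{\tilde e}\big\rangle_{k-1}.$$

Apply (11) and Proposition 2 to both terms. Then use (12), (14) and (15) to replace both frozen forces by $R_kN_k(\cdot\,;0)$. The two weights sum to one, so

$$y_{k+1}-2y_k+y_{k-1}=-\tfrac12(F_k+F_{k-1})+d_k,\tag{20}$$

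where

$$d_k=R_k\langle N_k(\cdot\,;0)\rangle+O(\|u_k\|+\|u_{k-1}\|+T).$$

Since $t_{k-1}\ge1/2$, Proposition 3 and (13) yield

$$\|E^\top R_k^\top d_k\|\le C/A,\qquad\|d_k\|\le C(1/A+h).$$

Set $d_j=0$ for $j<k_0$. Substitution shows that the solution of (8) and (20) is

$$y_{k+1}=d_k+\tfrac34d_{k-1},\qquad F_{k+1}=\tfrac12(5d_k-3d_{k-1}).$$

Consecutive attitudes differ by $O(h)$. Hence $\|E^\top R_{k+1}^\top F_{k+1}\|\le C(1/A+h^2)$ and $\|F_{k+1}\|\le C(1/A+h)$. Proposition 2 gives

$$\sup_s|w_{k+1}|\le C\Big(\frac1{Ah}+h\Big)=C\Big(\frac1K+\frac KA\Big),$$

with $C$ independent of $K$. Choose $K\ge1$ large, and then $W_0$ large, so that this is at most $\mu$. Large $W_0$ also secures the earlier requirements on $A$ and $h$, because $A\ge W_0^{2/3}/2$.

The samples $y_k,y_{k+1}$ are bounded, and $\|\ddot{\tilde e}\|\le C$. Therefore $\|\tilde e\|\le CT^2$ and $\|\dot{\tilde e}\|\le CT$ on $[t_k,t_{k+1}]$. This completes the verification of (H$_{k+1}$) and closes the induction.

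The two bounds in (a) follow from $T^2=O(A^{-4})$, $e_r=O(1/A)$, and $e_r=0$ for $t\ge2$.

**Part (b).** Fix $A$ large enough for Proposition 3 and the start-up argument. Then $h=2A^2/\alpha$ is small for large $\alpha$.

Since $L_\Omega=0$, the function $N_k(s;u)$ varies by only $O(h)$ with $s$ and $u$. Under (H), Proposition 3 and (13) therefore give $N_k=O(h)$ for $t_k\ge1/2$. With $F_{k_0-1}=0$, equation (11) becomes

$$\langle\varphi\ddot{\tilde e}\rangle_k=-\langle\varphi\rangle F_k+O(h),\qquad k\ge k_0-1.\tag{21}$$

In particular, $y'_{k_0}=\langle\frac s{12}\ddot{\tilde e}\rangle_{k_0-1}=O(h)$, and

$$y'_{k+1}=y'_k-F_k+O(h),\qquad y_{k+1}=y_k+y_k'-\tfrac12F_k+O(h).$$

For $X_k=(\eta^2y_k,\eta y_k')$ this reads

$$X_{k+1}=\big(I+\eta H+O(\eta^2)\big)X_k+O(\eta h),\qquad H=\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}.$$

The matrix $H$ is Hurwitz. In a quadratic Lyapunov norm for $H$, the coefficient matrix has norm at most $1-c\eta$ for small $\eta$. Hence, for $k\ge k_0$,

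$$\|X_k\|\le Ch,\qquad\|F_k\|\le Ch,\qquad\|F_k-F_{k-1}\|\le C\eta h.$$

Here $C$ is independent of $\eta$, and the bounds at index $k$ use (H) only at earlier indices.

Fix $\eta$ so that $C\eta A\le12$, which gives $C\eta h\le T$. For large $\alpha$, all conditions in (H$_k$) now follow by induction, and $y_k,y_k'=O(h)$.

Between samples, use Taylor's formula and (21) with $\varphi(s)=\max\{s'-s,0\}/12$, where $s'$ is the current phase. This gives $\|\tilde e\|\le ChT^2=O(\alpha^{-3})$.

**Admissibility in (a) and (b).** By (10), (H) and Proposition 3,

$$f=f_k+w_k+f_{ad}\in[\mu,\bar f-\mu].$$

Also $\|\Omega\|\le A+\delta\le W$, and

$$\|M\|\le12A/T+C(A+1)^2+\Delta_M.$$

The first term is at most $\alpha/8$ in Mode A and equals $\alpha/2$ in Mode B. The remaining terms are $O(\alpha^{2/3})$. Thus (2) holds for large $W_0$.

**Part (c).** Write $\dot e_v=d(t)-fRe_3$, where

$$\|d\|\le\bar d=\bar g+\sqrt{\Delta^2+\Delta_f^2}<\bar f.$$

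Suppose $\|F_j\|\le\bar f-\eta$ for $j\le k$. This holds for $k=0$, since $F_0=0$. For large $W_0$, the attitude error $\delta T$ is at most $\eta$. The mean of $fRe_3$ over period $j$ is then $F_j+O(\eta)$. With constants independent of $\eta$,

$$y'_{j+1}=y'_j-F_j+\langle d\rangle_j+O(\eta),\qquad y_{j+1}=y_j+y'_j+O(1)=(1-\eta)y_j+O(1).$$

The second relation gives $\eta\|y_j\|\le C$ and $\|y_{j+1}-y_j\|\le C$. The first then gives

$$F_{k+1}=\langle d\rangle_k+\eta(y_{k+1}-y_k)+O(\eta).$$

Thus $\|F_{k+1}\|\le\bar d+C\eta\le\bar f-\eta$ for a small fixed $\eta$, which closes the induction. It follows that $f\in[\eta,\bar f-\eta]$ and $\|e_p\|\le CT^2$ at all times.

The turns have $\|\Omega_c\|\le2\pi W/K$ and $\|\dot\Omega_c\|\le4\pi W^2/K^2$. Since $W^2\le\alpha$, the limits (2) hold for a large fixed $K$ and large $W_0$. Finally, $T^2=O(W^{-2})$.

In every mode the state is bounded on finite intervals, so the solution exists for all time. ∎

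## APPENDIX E: PROOF OF THEOREM 2

Fix an admissible controller that guarantees $\|e_p\|\le\rho$ on $[t_*,\infty)$ for all $\sigma\in\Sigma$. By (1) and (2), $\|\dot e_v\|\le C$. Taylor's formula gives $\|e_v(t)\|\le2\rho/s+Cs$ for every $s>0$, and hence

$$\|e_v(t)\|\le C\sqrt\rho,\qquad t\ge t_*.\tag{22}$$

Also $\|\dot R\|\le W$ and $\|\ddot R\|\le C\alpha$. The matched uncertainties below are zero unless stated otherwise.

### Part (a)

Let $b=Re_3$, $P=I-bb^\top$ and $\ell=\min\{1/4,\Delta/(2g)\}$. Let $\operatorname{sat}$ be the radial projection onto the ball of radius $\ell$. Take either $\tau=\ell/W$ or $\tau=\alpha^{-1/3}$. It suffices to prove $\rho\ge c\tau^4$ for each choice.

Consider

$$\sigma_{um}=gE^\top\Big[R^\top\big(n(t)-e_3\big)+\operatorname{sat}(\tau\,\Omega\times e_3)\Big]$$

in two scenarios:

$$n(t)=e_3,\qquad\text{or}\qquad n(t)=e_3+\frac Lg\min\big\{\max\{t-t_*,0\},\tau\big\}\,e_1.$$

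The Lipschitz constants in $t$, $R$ and $\Omega$ are at most $L$, $L\tau$ and $g\tau$. For small $\tau$ we have $\|\sigma_{um}\|\le\min\{\Delta,g/2\}$, both scenarios belong to $\Sigma$, and $1\le\|n\|\le2$.

Projecting (1) onto the rotor plane gives

$$P\dot e_v/g=\zeta,\qquad\zeta:=Pn+\operatorname{sat}(\tau\dot b).\tag{23}$$

Because $f\ge0$, we have $e_3\cdot\dot e_v\ge g/2$ whenever $e_3\cdot b\le0$. In view of (22),

$$e_3\cdot b\le0\ \text{ cannot hold for all large }t.\tag{24}$$

Suppose that $\rho\le\iota^2\tau^4$ for a small constant $\iota\in(0,1)$. Then $\|e_v\|\le C\iota\tau^2$ on $[t_*,\infty)$. We derive a contradiction. The constants below do not depend on $\iota$.

**Step 1: the saturation is inactive on $[t_*,\infty)$.** For $\tau=\ell/W$, this follows from the rate limit.

For $\tau=\alpha^{-1/3}$, the function $\zeta$ is Lipschitz with constant $C(1+W+\tau\alpha)\le C\tau^{-2}$. Put $s=\sqrt\iota\,\tau^2$, so that $Ws\le1$. Integration by parts in (23) bounds the integral of $\zeta$ over $[t,t+s]$ by $C\iota\tau^2$. Therefore

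$$\|\zeta(t)\|\le C\iota\tau^2/s+C\tau^{-2}s\le C\sqrt\iota.$$

For small $\iota$ and $\tau$ it follows that

$$\|Pe_3+\operatorname{sat}(\tau\dot b)\|\le\ell/4.\tag{25}$$

In particular, $\|Pe_3\|\le5\ell/4<1$. So $e_3\cdot b$ never vanishes on $[t_*,\infty)$, and it is positive there by (24).

The vector $\tau\dot b$ is a multiple of its saturation by a factor of at least one. Whenever $\|Pe_3\|\ge\ell/2$, (25) therefore gives

$$\tau\frac d{dt}(e_3\cdot b)=Pe_3\cdot\tau\dot b\le-\ell^2/8.$$

Since $\|Pe_3\|^2=1-(e_3\cdot b)^2$ and $e_3\cdot b>0$, this condition would persist forever once it held. That is impossible. Hence $\|Pe_3\|<\ell/2$, and (25) shows that the saturation is inactive.

**Step 2: the attitude must anticipate the force.** Define

$$z=b-\frac{Pe_v}{g\tau}.$$

By Step 1, $\|\dot P\|\le2\ell/\tau$. Equation (23) gives

$$\|z-b\|\le C\iota\tau,\qquad\tau\dot z=-Pn-\dot Pe_v/g=-Pn+O(\iota\tau).\tag{26}$$

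We claim that if $n$ is constant on $[t',\infty)$, where $t'\ge t_*$, then

$$\|z(t')-\bar n\|\le C_3\iota\tau,\qquad\bar n=n/\|n\|.\tag{27}$$

Let $m=\|z-\bar n\|$. We have

$$(\bar n-b)\cdot Pn\ge\|P\bar n\|^2=\|b-\bar n\|^2\Big(1-\tfrac14\|b-\bar n\|^2\Big).$$

Together with (26) and $\|Pn\|\le2\|b-\bar n\|$, this yields

$$\tau m\dot m\ge\|P\bar n\|^2-C\iota\tau(m+\iota\tau).$$

For a large constant $C_3$ and small $\tau$, it follows that $\tau\dot m\ge cm$ whenever $C_3\iota\tau\le m\le1.8$.

If (27) failed, then $m\ge1.8$ for all large times. At those times $\|b-e_3\|\ge1.8-C\tau>\sqrt2$, so $e_3\cdot b<0$. This contradicts (24) and proves (27).

**Step 3: causality.** In the first scenario, (27) gives $|e_1\cdot z(t_*)|\le C_3\iota\tau$. The scenarios agree up to $t_*$, and $z(t_*)$ is determined by the state. The same bound therefore holds in the second scenario.

In that scenario put $z_1=e_1\cdot z$. Since $e_1\cdot n\ge0$,

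$$-e_1\cdot Pn=-e_1\cdot n+(e_1\cdot b)(b\cdot n)\le2|e_1\cdot b|.$$

By (26), $\tau\dot z_1\le2|z_1|+C\iota\tau$. Comparison over an interval of length $\tau$ gives

$$z_1(t_*+\tau)\le C\iota\tau.$$

But $n$ is constant from time $t_*+\tau$ onward, so (27) gives

$$z_1(t_*+\tau)\ge\frac{L\tau}{2g}-C_3\iota\tau.$$

These inequalities are incompatible for small $\iota$. This proves (a).

### Part (b)

Let $\nu=K\alpha$ for a large constant $K$, and take

$$\sigma_{um}=\frac L\nu\sin\big(\nu(t-t_*)\big)\,(1,0)^\top.$$

This belongs to $\Sigma$ for large $\alpha$. With $b_1=Re_1$,

$$b_1\cdot\ddot e_p=g\,e_3\cdot b_1+\frac L\nu\sin\big(\nu(t-t_*)\big).$$

Choose $\Phi\in C_c^\infty(0,2\pi)$ with $\int\Phi''(s)\sin s\,ds=1$. Multiply the last equation by $\nu\Phi''(\nu(t-t_*))$ and integrate over time.

The sine term contributes $L/\nu$. Two integrations by parts bound the gravity term by $C\alpha/\nu^2$, and the left side by $C\rho(\nu^2+\nu W+\alpha)\le C\rho\nu^2$. Thus

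$$C\rho\nu^2\ge\frac L\nu-\frac{C\alpha}{\nu^2}\ge\frac L{2\nu}$$

for large $K$. Hence $\rho\ge c\alpha^{-3}$.

### Part (c)

It suffices to find a fixed unit vector $\beta$ and an interval in $[t_*,\infty)$, of length $c/W$, on which $R\beta\cdot\dot e_v$ has one sign and modulus at least $c$. Indeed, integration by parts and (22) bound its integral over that interval by $C\sqrt\rho$. This gives $\rho\ge cW^{-2}$.

**Case 1: $\Delta^2+\Delta_f^2>g^2$.** Take

$$\sigma_{um}=(\Delta,0)^\top,\qquad\sigma_f=\Delta_f,\qquad\beta=\frac{(\Delta,0,-\Delta_f)^\top}{\sqrt{\Delta^2+\Delta_f^2}}.$$

Since $f\ge0$, we have $R\beta\cdot\dot e_v\ge\sqrt{\Delta^2+\Delta_f^2}-g>0$ throughout.

**Case 2: $\Delta^2+L_R^2>g^2$.** We construct a fold of equilibria of the kind described in [8]. Let $\theta_0=\arctan(\Delta/L_R)$, so that $g\sin\theta_0<\Delta$ and $g\cos\theta_0<L_R$. Choose $l>0$ such that

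$$I=[\theta_0-l,\theta_0+l]\subset(0,\pi/2),\qquad g\cos\theta<L_R\ \text{on }I,\qquad g\sin\theta_0+3L_Rl\le\Delta.$$

The function $\theta(R)=\arcsin(e_3\cdot Re_1)$ is 1-Lipschitz, since it equals $\pi/2$ minus the angle between $e_3$ and $Re_1$.

Let $S(\theta)$ be continuous, equal to $g\sin\theta_0+L_R(\theta-\theta_0)$ on $I$, and constant on each side of $I$. Let $\psi(t)$ equal $-2L_Rl$ until $t_*$, rise at rate $L$ to $2L_Rl$, and then remain constant. The uncertainty

$$\sigma_{um}=-\big(S(\theta(R))+\psi(t)\big)(1,0)^\top$$

belongs to $\Sigma$. With $\beta=e_1$,

$$R\beta\cdot\dot e_v=Z(t):=Y(\theta(t))-\psi(t),\qquad Y(\theta)=g\sin\theta-S(\theta).$$

On $[-\pi/2,\pi/2]$, the function $Y$ decreases on $I$ and increases on each side of it. Moreover,

$$-L_Rl\le Y(\theta_0+l)<0<Y(\theta_0-l)\le L_Rl.$$

Let $c_0=\min_\pm|Y(\theta_0\pm l)|$, and suppose that $|Z|<c_0$ on $[t_*,\infty)$. At $t_*$ we have $Y(\theta)<-L_Rl$, so $\theta<\theta_0-l$. At the end of the ramp we have $Y(\theta)>L_Rl$, so $\theta>\theta_0+l$.

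There are thus times $t_a<t_b$ with $\theta(t_a)=\theta_0-l$ and $\theta(t_b)=\theta_0+l$. The bound on $Z$ gives $\psi(t_a)>0>\psi(t_b)$, although $\psi$ is nondecreasing. This is a contradiction.

Hence $|Z|\ge c_0$ at some time in $[t_*,\infty)$. Since $Z$ is $CW$-Lipschitz, it keeps its sign and has modulus at least $c_0/2$ for a further time $c/W$. This is the required interval. ∎
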